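# Stochastic control with convex potentials: reachable states and speed limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study overdamped Langevin systems steered by a potential that must be convex at every instant, and ask which transitions can be completed in a given time. There is no upper bound on the stiffness, and a state counts as reachable if it can be approximated arbitrarily well in distribution. On the line, we determine the reachable set from every initial law. For harmonic potentials and Gaussian states, we determine it explicitly in the plane, and in every dimension once the duration suffices to diffuse across the narrowest axis of the target. In dimension three and higher, anharmonic convex potentials connect certain pairs of Gaussian states faster than harmonic ones, by an arbitrarily large factor. Finally, if arbitrarily many independent copies of the system may be coupled to it and then discarded, we find the exact minimum time whenever one of the two end states is Gaussian. For a Gaussian target it is half the increase in relaxation time, or zero if there is no increase. The last two results rest on the fact that, given auxiliary coordinates, convex potentials can approximate every 1-Lipschitz map in vanishing time.

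## I. Introduction

Finite-time thermodynamics usually treats speed as something that can be bought with work. For an overdamped system the price is known: the least dissipation is the squared Wasserstein distance between the end states, divided by the duration [2], [3]. Chen, Georgiou and Tannenbaum [1] obtained the optimal protocol for multivariable Gaussian states, with a stiffness matrix as the control, and pointed to constraints on the Hamiltonian as a direction for further study. In a fast expansion, their optimal stiffness has a negative eigenvalue, so the potential stops being a trap. We ask what remains possible if it has to stay one.

The model is

$$
dx(t)=-\nabla \mathbf H(t,x(t))\,dt+\sigma\,dw(t),\qquad x(0)\sim\rho_0,\qquad t\in[0,t_f], \tag{1}
$$

where $x\in\mathbb R^n$, $w$ is a standard Wiener process and $\sigma^2=2k_BT$. We call $\mathbf H$ a *trap* if it is convex in $x$, and $\nabla\mathbf H$ is piecewise continuous in $t$ and uniformly Lipschitz in $x$. The trap is *harmonic* if $\mathbf H=\frac12x'Q(t)x$ with $Q(t)\succeq0$. A law $\rho_f$ is *reachable in time* $t_f>0$ if it is a weak limit of laws of $x(t_f)$ under traps. The *minimum time* is the infimum of such $t_f$.

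For a scalar harmonic trap the answer is known: the variance can grow by at most $\sigma^2t_f$. See Plata, Guéry-Odelin, Trizac and Prados [4], who also minimize the work. We find that this rule has several different extensions.

- On the line, for arbitrary end states, no interquantile distance can exceed its value under free diffusion, and there is no other obstruction (Theorem 6).
- For harmonic traps and Gaussian states, the rule applies to each ordered eigenvalue of the covariance. A further obstruction to turning the principal axes disappears once $\sigma^2t_f$ reaches the smallest target variance. We compute it exactly in the plane (Theorem 4).
- For general traps with $n\ge3$, the rule fails for the second eigenvalue, even between Gaussian states (Theorem 8).
- With unlimited disposable copies, any initial law and a Gaussian target, the rule is exact when the variance is replaced by the Poincaré constant. There is a companion formula for a Gaussian initial law and any target (Theorem 10).

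Besides [4], the closest control results that we know are [5], on minimum times for a planar harmonic trap with fixed principal axes, [6], on multidimensional minimum-work protocols, and [7], on covariance steering with gains of prescribed spectrum.

We borrow several ideas from other fields. Theorem 6 is a short consequence of a theorem of Lewis and Thompson [8]. Turning a subspace by repeated projections is the Zeno dragging of [9]; see also [10]. Our main tool, Theorem 7, is a nonlinear version of it. It follows the "leapfrog" motion used for the Kneser–Poulsen problem [11], [12], and shows that this motion can be driven by convex potentials. A related approximation theorem for scalar Lipschitz functions is in [13]. Flows that contract Gaussian measures are studied in [14], [15], and Lipschitz images of Gaussians of unrestricted dimension in [16]. Growth bounds for Poincaré constants along diffusions are known [17], and our use of the central limit theorem follows [18]. The new part of Theorem 10 is that traps attain these bounds.

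Section II collects preliminaries. Sections III and IV treat harmonic traps and the line. Section V implements Lipschitz maps, and Sections VI and VII apply this to anharmonic traps and to copies. Section VIII gives examples.

## II. Preliminaries

We write $S_\#\rho$ for the image of $\rho$ under a map $S$. For a symmetric matrix $M$, the eigenvalues are $\lambda_1(M)\ge\dots\ge\lambda_n(M)$ and $M_+$ is the positive part.

### A. Squeezes and releases

For a proper, lower semicontinuous convex function $U$, the *proximal map* $\operatorname{prox}_U$ sends $x$ to the unique $y$ with $x-y\in\partial U(y)$. Proximal maps are 1-Lipschitz. They are exactly the maps $\mathrm{id}-\nabla V$ with $V$ convex and $\nabla V$ 1-Lipschitz [19]. Symmetric matrices $0\preceq P\preceq I$ are examples.

A *squeeze* is a locally uniform limit of finite compositions of proximal maps. Squeezes are 1-Lipschitz and closed under composition. A *release* of duration $t$ is convolution with $\mathcal N(0,\sigma^2tI)$.

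**Lemma 1.** *The set reachable in time $t_f$ is the weak closure of the laws obtained from $\rho_0$ by finitely many squeezes and releases, with total release time $t_f$.*

*Proof.* For small $h$, an Euler–Maruyama step for (1) is the proximal map $\mathrm{id}-h\nabla\mathbf H(t,\cdot)$ followed by a release of duration $h$. The scheme converges in probability, which gives one inclusion.

Conversely, a release is produced by $\mathbf H=0$. Consider a proximal map $\mathrm{id}-\nabla V$. For $0<s<1$ put

$$
\psi_s=\tfrac12\|\cdot\|^2-sV,\qquad V_s=\tfrac1s\big(\psi_s^*-\tfrac12\|\cdot\|^2\big),\qquad V_0=V,
$$

where $*$ denotes the Legendre transform. Since $\psi_s$ is convex with 1-Lipschitz gradient, $V_s$ is convex. Its gradient is $\nabla V\circ(\mathrm{id}-s\nabla V)^{-1}$, which is $(1-s)^{-1}$-Lipschitz. Hence $y(s)=x-s\nabla V(x)$ solves $\dot y=-\nabla V_s(y)$.

Fix $\bar s<1$ and apply the trap $\epsilon^{-1}V_{t/\epsilon}$ for $0\le t\le\epsilon\bar s$. By Gronwall's inequality, the final position differs from $x-\bar s\nabla V(x)$ by at most $e^{1/(1-\bar s)}\sigma\sup_{t\le\epsilon}\|w(t)\|$. Let $\epsilon\to0$ and then $\bar s\to1$. The vanishing time spent in this way is taken from one of the releases. All stages are 1-Lipschitz in the starting point, so the errors of finitely many stages add up and tend to zero. $\Box$

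### B. Linear squeezes

Let $\mathcal K$ be the closure of the set of finite products of symmetric matrices $0\preceq P\preceq I$. It is a compact semigroup of squeezes. If $V$ is quadratic then so is $V_s$, so harmonic traps implement every element of $\mathcal K$ in the above sense. The next fact is essentially known [9], [10].

**Lemma 2.** *Every singular matrix $B$ with $\|B\|\le1$ belongs to $\mathcal K$.*

*Proof.* Assume $n\ge2$. Let $O$ be a rotation by $\theta$ in a plane containing a unit vector $e$. Project successively onto the hyperplanes $O^{j/m}e^\perp$, $j=1,\dots,m$. The product fixes the orthogonal complement of the plane. On the remaining direction of $e^\perp$ it acts as $\cos^m(\theta/m)\,O$. Letting $m\to\infty$ shows that $OA\in\mathcal K$ whenever $A\in\mathcal K$ has range in $e^\perp$.

Now take $e\in\ker B$. Since $B$ is singular, $B=O|B|$ with $O\in SO(n)$, and $|B|\in\mathcal K$ has range in $e^\perp$. Rotations in planes containing $e$ generate $SO(n)$, so write $O=O_1\cdots O_k$ with such factors. If $W=O_1\cdots O_{i-1}$, then $WO_iW'$ is a rotation in a plane containing $We$, while $W|B|$ has range in $(We)^\perp$. Induction on $i$ gives $B\in\mathcal K$. $\Box$

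## III. Regulation via a harmonic trap

Under a harmonic trap, a centered Gaussian state stays Gaussian, with

$$
\dot\Sigma=-Q\Sigma-\Sigma Q+\sigma^2I. \tag{2}
$$

**Problem 3.** Given $\Sigma_0,\Sigma_f\succ0$ and $t_f>0$, decide whether harmonic traps reach $\mathcal N(0,\Sigma_f)$ from $\mathcal N(0,\Sigma_0)$ in time $t_f$.

For $n=2$, describe the shape of $\Sigma\succ0$ by

$$
z(\Sigma)=\frac{(\Sigma_{11}-\Sigma_{22},\ 2\Sigma_{12})}{2\sqrt{\det\Sigma}}\in\mathbb R^2 .
$$

Let $\operatorname{dist}$ be the distance of the complete Riemannian metric $\|dz\|^2/(1+\|z\|^2)$, known as Hamilton's cigar.

**Theorem 4.** *In Problem 3, put $M=\Sigma_f-\sigma^2t_fI$.*

*(i) The target is reachable if and only if $M_+=A\Sigma_0A'$ for some $A\in\mathcal K$. One release between two squeezes then suffices.*

*(ii) The conditions*

$$
\lambda_i(\Sigma_f)\le\lambda_i(\Sigma_0)+\sigma^2t_f,\qquad i=1,\dots,n, \tag{3}
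$$

*are necessary. They are sufficient if $\sigma^2t_f\ge\lambda_n(\Sigma_f)$.*

*(iii) If $n=2$ and $\sigma^2t_f<\lambda_2(\Sigma_f)$, the target is reachable if and only if*

$$
\operatorname{dist}\big(z(\Sigma_0),z(M)\big)\le\frac12\log\frac{\det\Sigma_0}{\det M}. \tag{4}
$$

*Proof.* First observe that a covariance can always be lowered. If $0\prec\tilde\Sigma\preceq\Sigma$, the optimal transport matrix

$$
P=\Sigma^{-1/2}(\Sigma^{1/2}\tilde\Sigma\,\Sigma^{1/2})^{1/2}\Sigma^{-1/2}
$$

satisfies $P\Sigma P=\tilde\Sigma$. It also satisfies $0\prec P\preceq I$, by operator monotonicity of the square root.

If $M_+=A\Sigma_0A'$, apply $A$ and release for time $t_f$. The result is $M_++\sigma^2t_fI\succeq\Sigma_f$, which we lower to $\Sigma_f$. This proves sufficiency in (i).

If $M$ is not positive definite and (3) holds, choose ordered orthonormal eigenvectors $e_i$ of $\Sigma_0$ and $f_i$ of $M$. Then

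$$
B=\sum_i\sqrt{\lambda_i(M_+)/\lambda_i(\Sigma_0)}\;f_ie_i'
$$

is a singular contraction with $B\Sigma_0B'=M_+$. By Lemma 2 it lies in $\mathcal K$. This proves sufficiency in (ii).

For necessity, the transition matrices $\Phi(t,s)$ of $\dot x=-Qx$ lie in $\mathcal K$, by Euler's scheme. Thus

$$
\Sigma(t_f)=\Phi(t_f,0)\Sigma_0\Phi(t_f,0)'+\sigma^2\!\int_0^{t_f}\!\Phi(t_f,s)\Phi(t_f,s)'\,ds
\preceq\Phi(t_f,0)\Sigma_0\Phi(t_f,0)'+\sigma^2t_fI .
$$

By compactness, a reachable target satisfies $M\preceq A\Sigma_0A'$ for some $A\in\mathcal K$. The right side has the same eigenvalues as $\Sigma_0^{1/2}A'A\Sigma_0^{1/2}\preceq\Sigma_0$, which gives (3). If $M\succ0$, lower $A\Sigma_0A'$ to $M$. Otherwise use the matrix $B$. This completes (i) and (ii).

For (iii), consider (2) without noise and write

$$
Q=\begin{bmatrix}q+u_1&u_2\\u_2&q-u_1\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}s+v_1&v_2\\v_2&s-v_1\end{bmatrix},\qquad D=\sqrt{\det\Sigma}.
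$$

Then $\dot v=-2(qv+su)$ and $\dot D=-2qD$. Since $z=v/D$ and $s=D\sqrt{1+\|z\|^2}$,

$$
\dot z=-2\sqrt{1+\|z\|^2}\;u,\qquad \frac d{dt}\log D=-2q. \tag{5}
$$

The constraint $Q\succeq0$ is $\|u\|\le q$. It says exactly that the speed of $z$ on the cigar is at most the rate of decrease of $\log D$.

If $M=A\Sigma_0A'\succ0$ with $A\in\mathcal K$, then $A$ is invertible. It is therefore a limit of products of matrices $e^{-Q}$ with $Q\succeq0$. Integrating (5) and passing to the limit gives (4).

Conversely, assume (4). Choose $u$ so that $z$ follows a minimizing geodesic from $z(\Sigma_0)$ to $z(M)$ in unit time. Take $q=\|u\|+q_0$, with the constant $q_0\ge0$ chosen so that $D$ ends at $\sqrt{\det M}$. Since $(D,z)$ determines $\Sigma$, the transition matrix lies in $\mathcal K$ and carries $\Sigma_0$ to $M$. $\Box$

**Remark 5.** If $t_f$ exceeds the harmonic minimum time, the target can be hit exactly with bounded stiffness. Indeed, reach a covariance $\tilde\Sigma$ at some time $t_1<t_f$, so close to $\Sigma_f$ that $\Sigma_f-\tilde\Sigma\prec\sigma^2(t_f-t_1)I$. Then interpolate linearly. Along this segment the Lyapunov equation $Q\Sigma+\Sigma Q=\sigma^2I-\dot\Sigma\succ0$ has a positive definite solution.

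## IV. General marginals on the line

For $n=1$, the squeezes are exactly the nondecreasing 1-Lipschitz maps, each of which is proximal. Write $\nu\le_{\rm d}\mu$ if $\nu=S_\#\mu$ for such a map $S$. This is the dispersive order.

**Theorem 6.** *Let $\rho_0,\rho_f$ be any probability measures on $\mathbb R$. Let $q$ and $q_f$ be the quantile functions of $\rho_0*\mathcal N(0,\sigma^2t_f)$ and $\rho_f$. Then $\rho_f$ is reachable in time $t_f$ if and only if*

$$
q_f(b)-q_f(a)\le q(b)-q(a)\qquad\text{for all }0<a<b<1. \tag{6}
$$

*Proof.* Taking $S=q_f\circ q^{-1}$ shows that (6) means $\rho_f\le_{\rm d}\rho_0*\mathcal N(0,\sigma^2t_f)$. It is therefore sufficient: release, then squeeze.

For necessity, we use the fact that Gaussian convolution preserves $\le_{\rm d}$ [8]. Here is a proof. Let $\nu=S_\#\mu$ and let $\varphi$ be the density of $\mathcal N(0,v)$. For a constant $c$, let $\Delta$ be the distribution function of $(S+c)_\#\mu$ minus that of $\mu$. Given $y$, choose $c$ so that $(\Delta*\varphi)(y)=0$.

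If $S+c$ has a fixed point $x_0$, then $\Delta\le0$ to the left of $x_0$ and $\Delta\ge0$ to the right. If it has none, $\Delta$ has constant sign and must vanish, and we take any $x_0$. In both cases,

$$
\frac{d}{dy}(\Delta*\varphi)(y)=\frac1v\int(x-x_0)\,\Delta(x)\,\varphi(y-x)\,dx\ge0 .
$$

So at equal quantile levels the density of $\nu*\varphi$ is at least that of $\mu*\varphi$. The increasing map from $\mu*\varphi$ to $\nu*\varphi$ thus has derivative at most one.

By induction, any sequence of squeezes and releases with total release time $t$ yields a law $\le_{\rm d}\rho_0*\mathcal N(0,\sigma^2t)$. Condition (6) is preserved under weak limits, and Lemma 1 finishes the proof. $\Box$

## V. Auxiliary coordinates and Lipschitz maps

Theorem 4 shows that in the plane even a rotation need not be a squeeze. Spare coordinates remove every obstruction except the Lipschitz bound.

**Theorem 7.** *Let $f:\mathbb R^d\to\mathbb R^p$ be 1-Lipschitz. For $m\ge2$ and $\delta=\pi/(2m)$, define*

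$$
y_j(x)=\cos^j\!\delta\,\big(x\cos j\delta,\ f(x)\sin j\delta\big)\in\mathbb R^{d+p},\qquad j=0,\dots,m .
$$

*(i) For each $j\ge1$, a single proximal map sends $y_{j-1}(x)$ to $y_j(x)$ for all $x$.*

*(ii) If $N\ge d+p$, then $x\mapsto\big(f(x_1,\dots,x_d),0\big)$ is a squeeze of $\mathbb R^N$.*

*Proof.* The addition formulas give

$$
g(x):=y_{j-1}(x)-y_j(x)=\cos^{j-1}\!\delta\,\sin\delta\,\big(x\sin j\delta,\ -f(x)\cos j\delta\big).
$$

Hence

$$
g(\tilde x)'y_j(x)=\omega\big(\tilde x'x-f(\tilde x)'f(x)\big),\qquad
\omega=\cos^{2j-1}\!\delta\,\sin\delta\,\sin j\delta\,\cos j\delta\ge0 .
$$

Define a convex, lower semicontinuous function by

$$
U(y)=\sup_{\tilde x}\Big\{g(\tilde x)'y-\frac\omega2\big(\|\tilde x\|^2-\|f(\tilde x)\|^2\big)\Big\}.
$$

At $y=y_j(x)$, the expression in braces equals

$$
\frac\omega2\big(\|x\|^2-\|f(x)\|^2\big)-\frac\omega2\big(\|x-\tilde x\|^2-\|f(x)-f(\tilde x)\|^2\big).
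$$

Because $f$ is 1-Lipschitz, the supremum is attained at $\tilde x=x$. Thus $U$ is proper and $g(x)\in\partial U(y_j(x))$. This says that $\operatorname{prox}_U(y_{j-1}(x))=y_j(x)$, which is (i).

The composition of these $m$ maps sends $(x,0)$ to $\cos^m(\pi/2m)\,(0,f(x))$. The scalar factor tends to one. By the Arzelà–Ascoli theorem, a subsequence of the compositions converges to a squeeze sending $(x,0)$ to $(0,f(x))$.

To obtain (ii), project onto the first $d$ coordinates and apply this squeeze in the first $d+p$. Then move the output to the first $p$ coordinates by a singular linear contraction, using Lemma 2. $\Box$

## VI. Anharmonic traps between Gaussian states

In the minimum-work problem of [1], nothing is gained by leaving the Gaussian family. The minimum-time problem for traps behaves differently. The idea is to fold the long axis of a Gaussian into a fine zigzag, and then to open the zigzag into a round Gaussian.

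We use the one-dimensional case of Caffarelli's theorem [20]. If a probability density $e^{-W}$ on an interval has $W''\ge\kappa>0$, the increasing map from $\mathcal N(0,1)$ onto it is $\kappa^{-1/2}$-Lipschitz.

**Theorem 8.** *There are absolute constants $\eta,c_0>0$ with the following property. For $n\ge3$ and $c\ge c_0$, let*

$$
\Sigma_0=\operatorname{diag}(c^6,1,1,\dots,1),\qquad
\Sigma_f=\operatorname{diag}(1+\eta^2c^2,\,1+\eta^2c^2,\,1,\dots,1).
$$

*Then traps reach $\mathcal N(0,\Sigma_f)$ from $\mathcal N(0,\Sigma_0)$ in time $1/\sigma^2$, whereas harmonic traps need at least $\eta^2c^2/\sigma^2$.*

*Proof.* The harmonic bound is (3) with $i=2$. For the first claim, it suffices to find a squeeze with image $\mathcal N(0,\operatorname{diag}(\eta^2c^2,\eta^2c^2,0,\dots,0))$ and then release. We begin by projecting onto the first two coordinates.

*Reduction to substitutions.* Call a map of the plane a *$K$-substitution*, $K\ge1$, if it replaces one coordinate by a $K$-Lipschitz function $S$ of both. It is enough to define $S$ on a set carrying the current law, since real Lipschitz functions extend with the same constant.

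Theorem 7(i), with $m=2$ and $j=1$, realizes $(u,0)\mapsto\frac12(u,S(u)/K)$ in $\mathbb R^3$. Follow it by one of the singular contractions

$$
x\mapsto(x_1/K,\,x_3,\,0),\qquad x\mapsto(x_3,\,x_2/K,\,0).
$$

The result is the substitution, scaled by $1/(2K)$. Replacing $S$ by $\lambda S(\cdot/\lambda)$ does not change its Lipschitz constant, so substitutions can be chained despite this scaling.

We will carry $\mathcal N(0,\operatorname{diag}(c^6,1))$ to $\mathcal N(0,c^2I_2)$ by eight substitutions, with $K$ independent of $c$. The theorem then holds with $\eta=(2K)^{-8}$.

*A representation of the target.* Assume $c\ge1$. Put

$$
E(s)=1-e^{-s^2/2},\qquad \ell=\tfrac12\log(1+c^{-2})\ge\frac1{3c^2}.
$$

Let $R$ have the Rayleigh distribution function $E$. Let $J$ be independent of $R$ and uniform on $[0,\ell]$, and set $\Xi=Re^{-J}$. The pair $(\Xi,R)$ has density

$$
\frac{re^{-r^2/2}}{\ell\,\xi}\qquad\text{on}\qquad 0<\xi\le r\le\xi\sqrt{1+c^{-2}}. \tag{7}
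$$

Let $\theta(\xi)$ be a triangle wave in the variable $\log\xi$, with period $\ell$ and range $[-\pi/4,\pi/4]$. Then

$$
|d\theta/d\xi|\le 3\pi c^2/\xi. \tag{8}
$$

Given $R$, the variable $\log\Xi$ is uniform over one period. So $\Theta=\theta(\Xi)$ is uniform on $[-\pi/4,\pi/4]$ and independent of $R$. Consequently,

$$
cR\,(\sin4\Theta,\cos4\Theta)\sim\mathcal N(0,c^2I_2).
$$

We produce this pair from $(c^3Z_1,Z_2)$, where $Z_1,Z_2$ are independent standard normal variables.

*Substitution 1.* By (7), $\Xi$ has density proportional to $\exp(-\xi^2/2+\chi(\xi/c))$, where $\chi(s)=\log(E(s)/s)$. The function $\chi''$ is bounded above, since it tends to $-\infty$ at zero and to $0$ at infinity. For $c\ge c_0$, the logarithm of the density therefore has second derivative at most $-1/4$. So we may take $\Xi$ to be a 2-Lipschitz function of $Z_1$. This gives $(c^3\Xi,Z_2)$.

*Substitution 2.* Given $\Xi=\xi$, the variable $\sqrt{R^2-\xi^2}$ has distribution function $E(\cdot)/E(\xi/c)$ on $[0,\xi/c]$. By Caffarelli's theorem there is a 1-Lipschitz function $a$ such that $a(Z_2)$ is Rayleigh. Define

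$$
E\big(b(\xi,y)\big)=E\big(a(y)\big)\,E(\xi/c),\qquad r(\xi,y)=\sqrt{\xi^2+b(\xi,y)^2},
$$

with $b>0$. Then $(\Xi,r(\Xi,Z_2))$ has the law (7).

We have $b\le\min(a,\xi/c)$, and the logarithmic derivative $s/(e^{s^2/2}-1)$ of $E$ is decreasing. Logarithmic differentiation therefore gives $|\partial_yb|\le1$ and $|\partial_\xi b|\le1/c$. Since $b/r\le1/c$,

$$
|\partial_yr|\le1/c,\qquad|\partial_\xi r|\le2 .
$$

Thus $cr$ is a 3-Lipschitz function of $(c^3\xi,y)$ on the half-plane $\xi>0$. This gives $(c^3\Xi,cR)$.

*Substitutions 3 and 4.* Apply

$$
(c^3\xi,y)\mapsto\big(c^3\xi,\ y\cos\theta(\xi)\big),\qquad\text{then}\qquad
(c^3\xi,y)\mapsto\big(y\tan\theta(\xi),\ y\big).
$$

Both maps are needed only on the convex cone $0<y\le2c\xi$. There, by (8), all partial derivatives with respect to $(c^3\xi,y)$ are at most $12\pi$ in absolute value. The result is $cR(\sin\Theta,\cos\Theta)$.

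*Substitutions 5 to 8.* Pass through the pairs $cR(\sin p\Theta,\cos q\Theta)$ with

$$
(p,q)=(1,1),\ (1,2),\ (3,2),\ (3,4),\ (4,4).
$$

Each step changes one coordinate. The maps

$$
r(\sin\theta,\cos\theta)\mapsto r(\sin p\theta,\cos q\theta),\qquad|\theta|\le\pi/4,
$$

are Lipschitz and do not depend on $c$. It remains to check that the first four have Lipschitz inverses. Their Jacobian is

$$
\frac{p+q}2\cos\big((p-q)\theta\big)+\frac{p-q}2\cos\big((p+q)\theta\big)\ \ge\ \frac3{2\sqrt2}-\frac12>0 .
$$

For $p\le3$, the function $\sin p\theta$ vanishes only at $\theta=0$. Hence the image angle, measured from the second axis, is strictly monotone and stays in $(-\pi,\pi)$. Each of these homogeneous maps is therefore a bijection onto a closed sector of opening less than $2\pi$, and its inverse has bounded derivative. In such a sector the inner and Euclidean distances are comparable, so the inverse is Lipschitz. $\Box$

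## VII. Copies and relaxation times

**Problem 9.** Start $k$ independent copies of the system in the state $\rho_0$, and apply a joint trap on $\mathbb R^{nk}$. Say that $\rho_f$ is *reachable with copies* in time $t_f$ if it is a weak limit of terminal laws of the first copy. The number $k$ and the final state of the other copies are unrestricted. Determine when this is possible.

Two constants with values in $[0,\infty]$ govern the answer. The Poincaré constant $C(\rho)$ is the least $C$ such that

$$
\operatorname{Var}_\rho g\le C\,\mathbb E_\rho\|\nabla g\|^2\qquad\text{for all }g\in C_c^\infty .
$$

If $\rho$ is the Boltzmann state of a fixed Hamiltonian, convex or not, then $t_{\rm rel}(\rho)=2C(\rho)/\sigma^2$ is the relaxation time of (1), that is, the inverse spectral gap.

For $v>0$, let $\mathcal G_v$ be the weak closure of the set of 1-Lipschitz images of $\mathcal N(0,vI_d)$, over all $d$. Put

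$$
\Gamma(\rho)=\inf\{v>0:\rho\in\mathcal G_v\}.
$$

Rescaling shows that $\mathcal G_v=\{\rho:\Gamma(\rho)\le v\}$.

**Theorem 10.** *Let $\rho_0,\rho_f$ be probability measures on $\mathbb R^n$.*

*(i) If $\rho_f$ is reachable with copies in time $t_f$, then*

$$
C(\rho_f)\le C(\rho_0)+\sigma^2t_f\qquad\text{and}\qquad\Gamma(\rho_f)\le\Gamma(\rho_0)+\sigma^2t_f .
$$

*(ii) The law $\rho_f$ is reachable with copies in time $t_f$ if*

$$
\Gamma(\rho_f)\le C(\rho_0)+\sigma^2t_f. \tag{9}
$$

*(iii) If either end state is Gaussian, (9) is necessary and sufficient. For a Gaussian $\rho_f$ and any $\rho_0$, the minimum time with copies is*

$$
\tfrac12\big(t_{\rm rel}(\rho_f)-t_{\rm rel}(\rho_0)\big)_+ .
$$

*For a Gaussian $\rho_0$ with covariance $\Sigma_0$ and any $\rho_f$, it is $\sigma^{-2}\big(\Gamma(\rho_f)-\lambda_1(\Sigma_0)\big)_+$.*

*Proof.* (i) Both constants have the following four properties.

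1. They are weakly lower semicontinuous.
2. They do not increase under 1-Lipschitz maps.
3. They do not increase under $\rho\mapsto\rho^{\otimes k}$.
4. They increase by at most $s$ under convolution with $\mathcal N(0,sI)$.

For $C$, the first is immediate. The second follows from the chain rule after mollifying the map. The last two follow from tensorization of the variance and the Gaussian Poincaré inequality [21]. For $\Gamma$, the first three follow from the definition. The fourth holds because $(z,\tilde z)\mapsto G(\sqrt v\,z)+\sqrt s\,\tilde z$ is $\sqrt{v+s}$-Lipschitz when $G$ is 1-Lipschitz. Lemma 1 in $\mathbb R^{nk}$ now gives (i).

(ii) We first extract Gaussian variables from the copies. Let $0<v<C(\rho_0)$. There are $g\in C_c^\infty$ and $0<\alpha<1$ with

$$
\operatorname{Var}_{\rho_0}g=v,\qquad\mathbb E_{\rho_0}\|\nabla g\|^2<\alpha^2 .
$$

On $(\mathbb R^n)^m$ define

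$$
S_m(x)=\frac1{\sqrt m}\sum_{i=1}^m\big(g(x_i)-\mathbb E_{\rho_0}g\big),\qquad
\Omega_m=\big\{\|\nabla S_m\|\le\alpha,\ |S_m|\le m^{1/4}\big\}.
$$

Under $\rho_0^{\otimes m}$, the law of $S_m$ tends to $\mathcal N(0,v)$. The probability of $\Omega_m$ tends to one, by the law of large numbers and Chebyshev's inequality.

We claim that $S_m$ is 1-Lipschitz on $\Omega_m$ for large $m$. Let $x,y\in\Omega_m$. If $\|x-y\|\ge2m^{1/4}$, the claim follows from the bound on $|S_m|$. Otherwise, put $L=\sup\|\nabla^2g\|$. Since $\|\nabla^2S_m\|\le L/\sqrt m$, Taylor's formula gives

$$
|S_m(y)-S_m(x)|\le(\alpha+Lm^{-1/4})\|y-x\|\le\|y-x\| .
$$

Extend $S_m|_{\Omega_m}$ to a 1-Lipschitz function on the whole space, and apply it to $d$ disjoint groups of $m$ copies. This yields 1-Lipschitz maps $F_m:\mathbb R^{nmd}\to\mathbb R^d$ whose image laws tend to $\mathcal N(0,vI_d)$. For $v=0$, take $F_m=0$.

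Let $G:\mathbb R^d\to\mathbb R^n$ be 1-Lipschitz. With enough further copies as spare coordinates, Theorem 7(ii) realizes both $F_m$ and $G$ as squeezes. Apply $F_m$, release for time $t_f$, and apply $G$. Letting $m\to\infty$ shows that

$$
G_\#\,\mathcal N\big(0,(v+\sigma^2t_f)I_d\big)
$$

is reachable with copies.

If $C(\rho_0)<\infty$, let $v\to C(\rho_0)$ and take the closure over $G$ and $d$. This proves (ii) in that case. If $C(\rho_0)=\infty$, all Lipschitz images of Gaussians are reachable. They are weakly dense, because every law is a Borel image of a Gaussian, and Borel maps are limits in probability of Lipschitz maps.

(iii) Properties 1 and 2 give $C\le\Gamma$. For a Gaussian with covariance $\Sigma$, truncated linear test functions give $C\ge\lambda_1(\Sigma)$, and an affine map gives $\Gamma\le\lambda_1(\Sigma)$. So the two constants agree on Gaussians. If either end state is Gaussian, one of the inequalities in (i) is therefore (9). $\Box$

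**Remark 11.** Taking $k=1$ in Theorem 10(i) shows that the first inequality in (3) holds between Gaussian states for all traps. By Theorem 8, the second does not when $n\ge3$.

## VIII. Examples

### A. Turning an ellipse

Let $\Sigma_0=\operatorname{diag}(a,b)$ with $a>b>0$, and let $\Sigma_f$ be its rotation by $\theta\in(0,\pi/2]$. Conditions (3) hold for every $t_f$. Nevertheless, by Theorem 4 the harmonic minimum time $t_{\min}$ is positive, and it is at most $b/\sigma^2$.

In coordinates $z=\sinh r\,(\cos\phi,\sin\phi)$, the metric is $dr^2+\tanh^2r\,d\phi^2$. Here $r=\frac12\log(a/b)$ initially, and $\phi$ changes by $2\theta$. Expanding (4) gives

$$
\sigma^2t_{\min}=2\sqrt{ab}\;\frac{a-b}{a+b}\;\theta+o(\theta)\qquad(\theta\to0).
$$

### B. Writing a bit

Let $\rho_0=\mathcal N(0,s)$ and $\rho_f=\frac12\mathcal N(-a,s)+\frac12\mathcal N(a,s)$. The mixtures with centers $\pm\alpha$, $0\le\alpha\le a$, are transported by the flow $dx/d\alpha=\tanh(\alpha x/s)$; compare [15]. The slope of this field is at most $\alpha/s$, with equality at the fixed point $x=0$. So the increasing map from $\rho_0$ to $\rho_f$ has Lipschitz constant exactly $e^{a^2/2s}$. Theorem 6 gives

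$$
t_{\min}=\frac s{\sigma^2}\big(e^{a^2/s}-1\big).
$$

The double well with Boltzmann state $\rho_f$ has a barrier of height $\Delta\mathbf H=k_BT\,(a^2/2s+O(1))$. Hence $t_{\min}$ grows like $e^{2\Delta\mathbf H/k_BT}$, with twice the Arrhenius exponent.

Copies do not help here. The Gaussian isoperimetric inequality at the median gives $\rho_f(0)\ge(2\pi\Gamma(\rho_f))^{-1/2}$, that is, $\Gamma(\rho_f)\ge se^{a^2/s}$.

### C. Leaving a box

Let $\rho_0$ be uniform on an interval of length $\ell$, so that $C(\rho_0)=\ell^2/\pi^2$, and let $\rho_f=\mathcal N(0,s)$. For a single particle, letting the upper quantile level tend to one in (6) gives $\sigma^2t_f\ge s$. This is attained by collapsing to a point and releasing. With copies, Theorem 10 lowers the minimum time to

$$
\sigma^{-2}\big(s-\ell^2/\pi^2\big)_+ .
$$

## IX. Conclusion

Convexity of the potential imposes speed limits that no amount of work can overcome. We have found them exactly on the line, for harmonic traps between planar Gaussian states, and with disposable copies when one end state is Gaussian. The protocols that approach these limits use unbounded stiffness, and we have not optimized their work.

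Three questions remain open. For $n\ge3$ and $\sigma^2t_f<\lambda_n(\Sigma_f)$, Theorem 4 reduces harmonic reachability to the semigroup $\mathcal K$ but gives no closed formula. We do not know whether anharmonic traps outperform harmonic ones between Gaussian states in the plane. Finally, when neither end state is Gaussian, the necessary and the sufficient conditions of Theorem 10 need not coincide.
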